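\documentclass[10pt]{article}
\usepackage{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tth}{\tilde\theta}

\title{\LARGE \bf Sharp Stability of the Identification Problem for Reaction-Diffusion Systems in Protein Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hidden initial values and the parameters of a protein network are often fitted to images of a single protein. We determine how accurately this can be done. We consider mass-action networks of binding, dissociation and conversion reactions in a smooth bounded domain of $\R^\eta$, with positive H\"older initial values. Some species are recorded on the whole domain from the initial time on. The answer is governed by the \emph{depth} $\ell_j$ of species $j$, its graph distance to the recorded species. We assume an explicit rank condition, which holds near generic parameters and concentrations in every network with finite depths, and which cannot be dropped. If two solutions have the same parameters and agree initially on one arbitrarily small ball, the $L^2$ distance between their records is comparable to $\sum_j\|t^{\ell_j}(u_j-u_j')\|_{L^2}$. The solutions need not be close. Without the ball, only a finite-dimensional ambiguity remains. The record also determines all parameters with Lipschitz stability if the diffusivities are distinct, the off-diagonal entries of the reaction Jacobian determine the rate constants, and the known profile on the ball is generic. In the setting with the ball, least squares recovers a $C^s$ initial value of depth $\ell$ in the interior with error $\delta^{s/(s+2\ell+1)}$ from an $L^2$ error $\delta$. A time-weighted version has error $\sigma^{s/(s+2\ell+1+\eta/2)}$ in white noise of level $\sigma$. Both rates are optimal, so each reaction step costs exactly two derivatives. We apply the results to a network of 33 species that regulates f-actin.
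\end{abstract}

\section{Introduction}

An imaging experiment on a signaling network follows one or two proteins, while dozens of others react and diffuse unseen. Yang and Tomlin \cite{YT} proposed to recover the diffusivities, the rate constants and the hidden initial values by minimizing the $L^2$ distance between the record and the solution of a reaction-diffusion model. They showed that, for kinetics built from binding and dissociation, the solution and the gradient of this cost are bounded for every topology. They then fitted a model with 33 species to a movie of f-actin. A bounded gradient allows the optimizer to run. It does not show that a small cost forces a small error, and it does not say which of the 32 reconstructed fields can be trusted.

Three lines of work bear on this question. $(i)$ \emph{Structural} methods decide whether exact data determine the unknowns, through the network graph for well-mixed systems \cite{LSB} or through differential algebra for partial differential equations \cite{BTFB,Byrne}. They do not quantify the effect of noise. $(ii)$ \emph{Carleman} methods give Lipschitz stability for the coefficients of a two-component system from one component and a snapshot of the full state \cite{BCGY}. They also recover initial values together with coefficients in scalar semilinear equations \cite{LLLZ,CR}. For linear systems with constant coefficients, observability of a later state is characterized by a Kalman condition \cite{ABDG}, and the influence of missing hidden initial data is studied in \cite{Ish}. $(iii)$ \emph{Sharp} estimates for the initial value are available when nothing is hidden. For a scalar reaction-diffusion equation recorded from time zero, the misfit controls the $H^{-1}$ distance of the initial values \cite{Nickl}. This is the closest earlier result, and it corresponds to depth zero below. We know of no sharp stability estimate for the hidden species of a nonlinear network.

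In this article, we prove such an estimate. It has two main consequences. First, the cost of \cite{YT} is globally comparable to an explicit squared distance between solutions, in which a species $\ell$ reaction steps from the record carries the weight $t^\ell$. Second, this distance yields the optimal rate of recovery for each hidden initial value, and the parametric rate for the diffusivities and rate constants. We need two hypotheses: signals along shortest paths must not cancel, and the initial values must be known on some small ball. Neither can simply be omitted. Unknown parameters require the further hypotheses of Theorem \ref{thm:main}(ii).

Our weights are a parabolic analogue of those of Douglis and Nirenberg \cite{DN}, and a loss of derivatives along a cascade is known for linear wave systems \cite{AB}. We also borrow the iterated Carleman estimate of Protter \cite{Pro}, the weighted energy method of \cite{Dav}, and the entropy arguments of \cite{Man,YB}. The main new step is to put the weights on time instead of frequency. The resulting estimate survives bounded perturbations of the coefficients. It therefore applies to the difference of two nonlinear solutions with rough initial values.

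\section{Reaction-Diffusion Systems in Protein Networks}

Let $\Omega\subset\R^\eta$ be a bounded connected open set with smooth boundary, and let $Q=\Omega\times(0,T)$. The concentrations $u=(u_1,\dots,u_N)$ solve
\begin{equation}\label{eq:rd}
\partial_tu-D\Delta u=r(u,k)\ \text{ in }Q,\qquad \partial_\nu u=0\ \text{ on }\partial\Omega\times(0,T),\qquad u(\cdot,0)=u^0,
\end{equation}
where $D=\operatorname{diag}(d_1,\dots,d_N)$ and $k\in(0,\infty)^M$. The kinetics is mass action, and each reaction is one of the following:
\begin{enumerate}[(A)]
\item a binding $i+j\to l$, with the species numbered so that $l>\max(i,j)$;
\item a dissociation $l\to i+j$;
\item a conversion $i\to j$.
\end{enumerate}
Thus $r$ is quadratic in $u$ and linear in $k$. It is quasi-positive, and each partial sum $r_1+\dots+r_n$ is bounded above by an affine function on the positive orthant. Hence bounded nonnegative initial values give a unique global classical solution \cite{YT,Pie}.

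The parameter $\theta=(d,k)$ ranges over a compact set $\Theta\subset(0,\infty)^{N+M}$, which may be a single point. We fix a compact box $\cB\subset(0,\infty)^N$ with nonempty interior, a noninteger $s>0$ and $R>0$. The initial values range over
\[
\cU=\{u^0\in C^s(\overline\Omega;\cB):\ \|u^0\|_{C^s}\le R\}.
\]
The record is $Fu$ on $Q$, where $F$ is the projection onto a nonempty set of species. We wish to answer the following question: \emph{how large can the error in each unknown be when two records differ by $\delta$?}

\subsection{The depth of a species}

\begin{definition}
For $j\ne i$, draw an arrow $j\to i$ if $\partial r_i/\partial u_j$ is not the zero polynomial in $(u,k)$. The \emph{depth} $\ell_j$ is the length of a shortest directed path from $j$ to a recorded species.
\end{definition}

A species of infinite depth has no effect on the record, so we assume that $\ell:=\max_j\ell_j$ is finite. Let $A(z,k)=\frac{\partial r}{\partial u}(z,k)$. Then $A_{ij}=0$ whenever $\ell_j>\ell_i+1$. Let $A^\flat$ be the matrix that keeps the entries of $A$ with $\ell_j=\ell_i+1$ and is zero elsewhere. Our main hypothesis is the following.
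\begin{enumerate}
\item[(H)] For all $\theta\in\Theta$ and $z\in\cB$, the matrix with block rows $F(D+A^\flat(z,k))^n$, $0\le n\le N-1$, has rank $N$.
\end{enumerate}
Conjugation by $\operatorname{diag}((-1)^{\ell_j})$ shows that $D$ may be replaced by $-D$ in (H).

\begin{proposition}\label{prop:paths}
Suppose that the diffusivities are pairwise distinct. The rank in \emph{(H)} is $N$ if and only if, for every hidden species $j$,
\begin{equation}\label{eq:paths}
\sum_{j=i_0\to i_1\to\dots\to i_{\ell_j}}\ \prod_{n=1}^{\ell_j}\frac{A_{i_ni_{n-1}}(z,k)}{d_j-d_{i_n}}\;Fe_{i_{\ell_j}}\ne0,
\end{equation}
where the sum runs over the shortest paths to the record. For every network, this holds for $(z,\theta)$ outside a proper algebraic set. It holds for all positive $z$ and $k$ if the shortest paths are unique and, for each arrow $j\to i$ on them, the reactions with reactant $j$ either never produce or never consume $i$.
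\end{proposition}

\begin{proof}
The matrix $D+A^\flat$ is triangular with simple eigenvalues $d_j$. The rank is $N$ exactly when no eigenvector lies in $\ker F$. The eigenvector $\zeta$ for $d_j$ with $\zeta_j=1$ satisfies $\zeta_i=(A^\flat\zeta)_i/(d_j-d_i)$ for $i\neq j$, so $F\zeta$ is the sum in \eqref{eq:paths}. Different paths give different monomials in the variables $1/(d_j-d_i)$, with nonzero polynomial coefficients. Hence the sum is not identically zero. In the last case it has one term, and each factor has a strict sign.
\end{proof}

In particular, for any topology, (H) holds when $\cB\times\Theta$ is a small neighborhood of a generic point.

\subsection{The difference of two solutions}

Let $u$ and $u'$ be the solutions for $(\theta,u^0)$ and $(\theta',u'^0)$ in $\Theta\times\cU$. Put $w=u-u'$ and $\tth=\theta-\theta'$. Since $r$ is quadratic,
\begin{equation}\label{eq:w}
\partial_tw-D\Delta w=Aw+f,\qquad A=A\big(\tfrac{u+u'}2,k\big),\qquad f=(D-D')\Delta u'+r(u',k-k').
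\end{equation}
Fix $p\ge0$. For $t_*\in(0,T]$ let $m(t)=\min(1,t/t_*)^p$, and define
\[
\|w\|_X^2=\sum_j\|m\,t^{\ell_j}w_j\|_{L^2(Q)}^2,\qquad \cE=\|w\|_X+|\tth|,\qquad Y=\|mFw\|_{L^2(Q)}.
\]
The main case is $p=0$, where $Y^2/2$ is the cost of \cite{YT}. The weight $m$ is needed only for white noise. For the free heat flow, $\|t^{\ell_j}e^{t\Delta}v\|_{L^2(Q)}$ is equivalent to the spectral Sobolev norm $\|v\|_{H^{-2\ell_j-1}}$. Thus the weight $t^{\ell_j}$ expresses a loss of $2\ell_j+1$ derivatives.

Constants never depend on the two solutions or on $t_*$. They depend on $t$ only when written $C(t)$. We write $\partial^\beta=\partial_t^n\partial_x^\alpha$ with $|\beta|=2n+|\alpha|$, and we set $\gamma=\min(s,1/2)$ and $P(x,t)=\{y\in\Omega:|y-x|<\sqrt t\}\times(t/2,t)$.

\begin{lemma}\label{lem:reg}
On $Q$ we have $|u-u^0|\le Ct^{\gamma/2}$, and $|\partial^\beta u|\le C_\beta t^{(\gamma-|\beta|)/2}$ for $\beta\ne0$. Moreover, for all $i$ and $\beta$,
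\begin{equation}\label{eq:local}
t^{\ell_i+|\beta|/2}|\partial^\beta w_i(x,t)|\le C_\beta\Big(t^{-\frac{\eta+2}4}\sum_jt^{\ell_j}\|w_j\|_{L^2(P(x,t))}+|\tth|\Big).
\end{equation}
\end{lemma}

\begin{proof}
The set $\Theta\times\cU$ is compact for uniform convergence, and global solutions depend continuously on the data. So the solutions are uniformly bounded, and hence bounded in $C^{\gamma,\gamma/2}(\overline Q)$ \cite[Ch.~5]{Lun}. Rescale $P(x,t)$ to unit size. The function $t^{-\gamma/2}(u-u(x,t))$ is bounded and solves a semilinear Neumann problem with uniformly smooth data. Local Schauder estimates \cite[Ch.~IV]{LSU} give the bounds on $u$. In particular $|\partial^\beta f|\le C_\beta t^{\gamma/2-1-|\beta|/2}|\tth|$.

After the same rescaling, the functions $t^{\ell_i}w_i$ solve a linear system with coupling coefficients $t^{1+\ell_i-\ell_j}A_{ij}$. These are bounded with all derivatives, because $A_{ij}=0$ unless $\ell_j\le\ell_i+1$. Local parabolic regularity gives \eqref{eq:local}.
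\end{proof}

Since $m(t)\le2^pm(t/2)$ and $m(t)\ge(t/T)^p$, inequality \eqref{eq:local} implies
\begin{equation}\label{eq:smooth}
\|t^{|\beta|/2}\partial^\beta w\|_X\le C_\beta\cE,\qquad |\partial^\beta w(x,t)|\le C_\beta t^{-L-|\beta|/2}\cE,
\end{equation}
where $L=\ell+p+(\eta+2)/4$ does not depend on $\beta$. Also $\int_0^T\|f\|_{L^\infty(\Omega)}dt\le C|\tth|$, so the energy estimate for \eqref{eq:w} gives
\begin{equation}\label{eq:energy}
\|w(\cdot,t')\|_{L^2}\le C\big(\|w(\cdot,t)\|_{L^2}+|\tth|\big),\qquad 0\le t\le t'\le T.
\end{equation}

\section{Stability of the identification method}

Our first result uses no information beyond the record. Let $\Pi_n$ be the projection onto the first $n$ Neumann eigenfunctions.

\begin{theorem}\label{thm:finite}
Assume \emph{(H)}. There are $t_1\in(0,T)$, $n$ and $C$ such that any two solutions satisfy
\[
\cE\le C\big(Y+|\tth|+\|\Pi_nw(\cdot,t_1)\|_{L^2}\big).
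\]
\end{theorem}

Thus the solutions that share a record are distinguished by finitely many numbers. The last term is needed. For $\mathbf A+\mathbf B\rightleftharpoons\mathbf C$ with $\mathbf C$ recorded and distinct diffusivities, (H) holds, yet the constant initial values $(a,b,c)$ and $(b,a,c)$ give the same record. Our main result removes this ambiguity with information on one ball $\omega$, of any size, with $\overline\omega\subset\Omega$. For unknown rate constants we use one more hypothesis.
\begin{enumerate}
\item[(P)] If $h\in\R^M$ and $A(z,h)$ is diagonal for all $z$, then $h=0$.
\end{enumerate}
Condition (P) holds if each reaction has a product that is not one of its reactants and is made by no other reaction with the same reactants. If the network conserves a positive mass, (P) is equivalent to the injectivity of $k\mapsto r(\cdot,k)$, which is plainly necessary.

\begin{theorem}\label{thm:main}
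Assume \emph{(H)}.
\begin{enumerate}[(i)]
\item Any two solutions with $u^0=u'^0$ on $\omega$ satisfy
\[
Y\le\|w\|_X\le C\big(Y+|\tth|\big).
\]
\item Assume also \emph{(P)}, and that the diffusivities are pairwise distinct throughout $\Theta$. There is an open dense set of profiles $g\in C^\infty(\overline\omega;\operatorname{int}\cB)$, for each of which any two solutions with $u^0=u'^0=g$ on $\omega$ satisfy
\[
Y\le|\theta-\theta'|+\|w\|_X\le C_gY.
\]
\end{enumerate}
\end{theorem}

The lower bounds are immediate, since recorded species have depth zero. The next statement, proved in Appendix \ref{app:nec}, shows that (H) is the right hypothesis.

\begin{proposition}\label{prop:nec}
Suppose that the rank in \emph{(H)} is less than $N$ at some $\theta\in\Theta$ and $z\in\operatorname{int}\cB$, and that the constant $z$ has $C^s$ norm less than $R$. Then Theorem \ref{thm:main}(i) fails for $p=0$, even with $\theta'=\theta$.
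\end{proposition}

\subsection{The estimate near the initial time}

We begin with one spatial frequency and frozen coefficients. For functions of $t$ alone, $\|\cdot\|_X$ is defined with $L^2(0,\infty)$ in place of $L^2(Q)$.

\begin{lemma}\label{lem:ode}
Assume \emph{(H)}. Let $B=A^\flat(z,k)$ with $z\in\cB$ and $\theta\in\Theta$, and let $\lambda\ge0$. If $y'=(-\lambda D+B)y+b$ on $(0,\infty)$ and $y$ vanishes for large $t$, then
\[
\|y\|_X\le C\big(\|mFy\|_{L^2}+\|tb\|_X\big),
\]
with $C$ independent of $\lambda$, $z$ and $\theta$.
\end{lemma}

\begin{proof}
We use only that $m$ is nondecreasing and $m(t)/t^p$ is nonincreasing. For $\lambda>0$, the substitution $y_j\mapsto\lambda^{-\ell_j}y_j(t/\lambda)$ preserves these properties and the inequality. So we may take $\lambda=1$ and $m(1)=1$. Put $G=-D+B$ and $\Phi(t)=m(t)\sum_jt^{\ell_j}|b_j(t)|$. By (H) and compactness,
\[
|y(1)|\le C\big(\|Fy\|_{L^2(1,2)}+\|b\|_{L^2(1,2)}\big).
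\]
The entry $(e^{tG})_{ij}$ vanishes if $\ell_j<\ell_i$. Otherwise it is $O(|t|^{\ell_j-\ell_i})$ for $|t|\le1$ and $O(e^{-2ct})$ for $t\ge0$. We apply Duhamel's formula from time $1$. For $t>1$, the bound $t/\tau\le1+t-\tau$ for $1\le\tau\le t$ gives
\[
m(t)t^{\ell_i}|y_i(t)|\le Ce^{-ct}|y(1)|+C\int_1^te^{-c(t-\tau)}\Phi(\tau)\,d\tau.
\]
For $t<1$, the bound $m(t)t^{\ell_i}\le m(\tau)\tau^{\ell_i}$ for $\tau\ge t$ gives
\[
m(t)t^{\ell_i}|y_i(t)|\le C|y(1)|+C\int_t^1\Phi(\tau)\,d\tau.
\]
Young's inequality and Hardy's inequality $\|\int_t^\infty\Phi\|_{L^2}\le2\|t\Phi\|_{L^2}$ finish this case. For $\lambda=0$ we integrate backward from infinity. Now $(e^{tB})_{ij}$ is a multiple of $t^{\ell_j-\ell_i}$, so $m(t)t^{\ell_i}|y_i(t)|\le C\int_t^\infty\Phi$, and Hardy's inequality applies again.
\end{proof}

\begin{proof} (Theorem \ref{thm:finite})
Choose finitely many smooth functions $\chi_a$ with $\sum_a\chi_a^2=1$, $\partial_\nu\chi_a=0$, and supports of diameter at most $\rho$. They can be built in boundary normal coordinates. Pick $x_a\in\operatorname{supp}\chi_a$, and put $B_a=A^\flat(\frac12(u^0+u'^0)(x_a),k)$. Let $2t_1\le\min(1,T)$, and let $\vartheta(t)$ be a cutoff equal to $1$ for $t\le t_1$ and to $0$ for $t\ge2t_1$, with $|\vartheta'|\le2/t_1$. Then $v=\vartheta\chi_aw$ satisfies the Neumann condition and $\partial_tv-D\Delta v-B_av=b_a$, where
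\[
b_a=\vartheta\chi_a(A^\flat-B_a)w+\vartheta\chi_a(A-A^\flat)w-\vartheta D(2\nabla\chi_a\cdot\nabla w+w\Delta\chi_a)+\vartheta\chi_af+\vartheta'\chi_aw.
\]
We estimate $(\sum_a\|tb_a\|_X^2)^{1/2}$ term by term. The nonzero entries of $A^\flat-B_a$ have $\ell_j=\ell_i+1$, so the first term contributes $C(\rho^\gamma+t_1^{\gamma/2})\cE$ by Lemma \ref{lem:reg}. Those of $A-A^\flat$ have $\ell_j\le\ell_i$, so the second contributes $Ct_1\cE$. The third contributes $C_\rho t_1^{1/2}\cE$ by \eqref{eq:smooth}. The last two contribute $C|\tth|$ and $C\|w\|_{L^2(\Omega\times(t_1,T))}$.

Now expand $v$ in Neumann eigenfunctions, apply Lemma \ref{lem:ode} to each coefficient, and sum the squares over the eigenfunctions and over $a$. We obtain
\[
\cE\le\big(C\rho^\gamma+C_\rho t_1^{\gamma/2}\big)\cE+C\big(Y+|\tth|+\|w\|_{L^2(\Omega\times(t_1,T))}\big).
\]
Choose $\rho$ and then $t_1$ so that the first term can be absorbed. By \eqref{eq:energy},
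\begin{equation}\label{eq:key}
\cE\le C_1\big(Y+|\tth|+\|w(\cdot,t)\|_{L^2}\big)\qquad\text{for every }t\in(0,t_1],
\end{equation}
with $C_1$ independent of $t$. Finally, \eqref{eq:smooth} gives $\|(I-\Pi_n)w(\cdot,t_1)\|_{L^2}\le C\lambda_{n+1}^{-1/2}\cE$, where $\lambda_{n+1}$ is the next Neumann eigenvalue. This term is absorbed for large $n$.
\end{proof}

\subsection{Propagation from the ball}

We now show that the last term in \eqref{eq:key} is negligible for small $t$. Fix concentric balls $\omega_0\Subset\omega_1\Subset\omega_2\Subset\omega$.

\begin{lemma}\label{lem:gauss}
If $u^0=u'^0$ on $\omega$, then $\|w(\cdot,t)\|_{L^2(\omega_2)}\le C(e^{-c/t}\cE+|\tth|)$ for some $c>0$. For small $t$, we also have $|\partial^\beta w|\le C_\beta t^{-L-|\beta|/2}(e^{-c/t}\cE+|\tth|)$ on $\omega_1$.
\end{lemma}

\begin{proof}
Let $v$ solve \eqref{eq:w} with $f=0$ and $v(\cdot,0)=w(\cdot,0)$. Then $\|w-v\|_{L^2(\Omega)}\le C|\tth|$, so $\|v\|_X\le C\cE$. Put $\psi=\operatorname{dist}(x,\Omega\setminus\omega)^2/(4d_*t)$, where $d_*=\max_id_i$, and put $W(t)=\int_\Omega|v|^2e^\psi$. Integration by parts gives
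\[
W'\le\int_\Omega\Big(\psi_t+\frac{d_*}2|\nabla\psi|^2+C\Big)|v|^2e^\psi\le\int_\Omega\Big(C-\frac\psi{2t}\Big)|v|^2e^\psi .
\]
The same computation applies with $t+\epsilon$ in place of $t$ in $\psi$. Since $\psi=0$ on the support of $v(\cdot,0)$, letting $\epsilon\to0$ shows that $W$ is bounded near $t=0$. Let $n=2p+2\ell+1$. The function $(n-\psi/2)e^\psi$ is bounded above, so
\[
(t^nW)'\le Ct^nW+Ct^{n-1}\|v\|_{L^2(\Omega)}^2 .
\]
Gronwall's inequality yields $t^nW\le C\|v\|_X^2$. This proves the first bound, and \eqref{eq:local} gives the second.
\end{proof}

Next we eliminate the time derivatives. Put $n_j=N-1-\ell_j\ge0$.

\begin{lemma}\label{lem:elim}
Assume \emph{(H)}. For small $t$, at every point of $\Omega$,
\begin{align*}
\sum_j|\Delta^{n_j}w_j|\le{}&Ct^{\gamma/2}\sum_j\sum_{e=1}^{n_j}\sum_{|\alpha|\le e}t^{-e+|\alpha|/2}|\partial_x^\alpha\Delta^{n_j-e}w_j|\\
&+C\sum_{n=0}^{N-1}|\Delta^{N-1-n}\partial_t^nFw|+C(t)|\tth|.
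\end{align*}
\end{lemma}

\begin{proof}
A \emph{remainder of level $q$} is a finite sum of functions whose derivatives are bounded by $C_\beta(t)|\tth|$, and of terms
\[
b\,\partial_x^\alpha\Delta^{q-\ell_j-e}w_j,\qquad 1\le e\le q-\ell_j,\quad|\alpha|\le e,\quad|\partial^\beta b|\le C_\beta t^{\gamma/2-e+(|\alpha|-|\beta|)/2}\ \text{ for all }\beta.
\]
Apply $\Delta$ or $\partial_t$ to such a term. Use \eqref{eq:w}, the rule $\Delta(av)=a\Delta v+2\nabla a\cdot\nabla v+v\Delta a$, and Lemma \ref{lem:reg}, and count at level $q+1$. A term in which no coefficient is differentiated and only $D$ or $A^\flat$ appears keeps its $e$ and $\alpha$. Every other term arises through the following changes.
\begin{itemize}
\item A cross term $\nabla a\cdot\nabla v$ raises both $e$ and $|\alpha|$ by one and costs $t^{-1/2}$.
\item A Laplacian or a time derivative on a coefficient raises $e$ by one and costs $t^{-1}$.
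\item A derivative from $\partial_x^\alpha$ on a coefficient lowers $|\alpha|$ by one and costs $t^{-1/2}$.
\item An entry $A_{ji}$ with $\ell_i\le\ell_j$ raises $e$ by $\ell_j+1-\ell_i\ge1$ at no cost.
\end{itemize}
Hence $\Delta$ and $\partial_t$ map remainders of level $q$ to remainders of level $q+1$.

Let $a$ be a polynomial in the entries of $A$ and $D$. Every derivative of $a$ carries the extra factor $t^{\gamma/2}$. So the same count, started from $e=0$, gives the following identities modulo remainders of level $q+1$, for $q\ge\ell_j$:
\[
\Delta(a\Delta^{q-\ell_j}w_j)\equiv a\Delta^{q+1-\ell_j}w_j,\qquad
\partial_t(a\Delta^{q-\ell_j}w_j)\equiv\sum_ia\,(D+A^\flat)_{ji}\Delta^{q+1-\ell_i}w_i.
\]
Starting from $Fw$ at level $0$, we obtain, modulo remainders of level $N-1$,
\[
\Delta^{N-1-n}\partial_t^nFw\equiv F(D+A^\flat)^n(\Delta^{n_j}w_j)_{j=1}^N .
\]
For small $t$, the point $(u+u')/2$ is close to $\cB$. So the matrix in (H) has a uniformly bounded left inverse, and the claim follows.
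\end{proof}

We use the following classical estimate. There is $\varphi\in C^\infty(\overline\Omega)$ that is positive in $\Omega$, zero on $\partial\Omega$, and without critical points in $\overline\Omega\setminus\omega_0$, such that
\[
\tau^{3/2}\|e^{\tau\varphi}v\|_{L^2}+\tau^{1/2}\|e^{\tau\varphi}\nabla v\|_{L^2}\le C\|e^{\tau\varphi}\Delta v\|_{L^2}
\]
for all $v\in C_c^\infty(\Omega\setminus\overline\omega_0)$ and all large $\tau$; see \cite[Lemma 1.1]{FI} and \cite[Section 3]{LL}. Applying it $e$ times gives
\begin{equation}\label{eq:carl}
\|e^{\tau\varphi}\partial_x^\alpha v\|_{L^2}\le C\tau^{-e+|\alpha|/2}\|e^{\tau\varphi}\Delta^ev\|_{L^2},\qquad|\alpha|\le e.
\end{equation}
With $\tau$ proportional to $1/t$, this gain matches the loss in Lemma \ref{lem:elim}, and the weight matches the Gaussian factor in Lemma \ref{lem:gauss}.

\begin{proof} (Theorem \ref{thm:main}(i))
Let $t$ be small. Put $h=t^{3/4}$ and $\tau=\kappa/t$, where $\kappa=c/\max\varphi$ and $c$ comes from Lemma \ref{lem:gauss}. Choose a cutoff $\chi$ that vanishes near $\overline\omega_0$ and on $\{\varphi\le h\}$, equals $1$ on $\{\varphi\ge2h\}\setminus\omega_1$, and satisfies $|\partial_x^\alpha\chi|\le C_\alpha h^{-|\alpha|}$. Set
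\[
v=\chi w(\cdot,t),\qquad S=\sum_j\|e^{\tau\varphi}\Delta^{n_j}v_j\|_{L^2},\qquad Z=\|Fw\|_{C^{2N}(\overline\Omega\times[t/2,t])}+|\tth|.
\]
Multiply the inequality of Lemma \ref{lem:elim} by $\chi e^{\tau\varphi}$, and commute $\chi$ with the derivatives. The commutators are supported in $\{\varphi\le2h\}$, where \eqref{eq:smooth} applies, and in $\omega_1$, where Lemma \ref{lem:gauss} applies and $e^{\tau\varphi-c/t}\le1$. By \eqref{eq:carl}, for some fixed $L_1$,
\[
S\le Ct^{\gamma/2}S+Ct^{-L_1}e^{2\tau h}\cE+C(t)Z.
\]
The first term is absorbed for small $t$, and $\|e^{\tau\varphi}v\|_{L^2}\le CS$ by \eqref{eq:carl}. Since $\tau h=\kappa t^{-1/4}$, we conclude, using Lemma \ref{lem:gauss} again on $\omega_1$, that
\[
\|w(\cdot,t)\|_{L^2(\{\varphi\ge3h\})}\le Ct^{-L_1}e^{-\kappa t^{-1/4}}\cE+C(t)Z.
\]

It remains to treat the boundary layer, which is much thinner than $\sqrt t$. Taylor's formula and the equivalence of norms on polynomials give, for every integer $n\ge1$,
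\[
\|y\|_{L^2(0,3h)}\le C_n\big(\|y\|_{L^2(3h,4h)}+h^n\|y^{(n)}\|_{L^2(0,4h)}\big).
\]
We apply this in a collar of $\partial\Omega$, with $\varphi$ as the transversal coordinate. By \eqref{eq:smooth}, the last term is at most $Ct^{n/4-L}\cE$. Taking $n\ge4(L+1)$, we arrive at
\[
\|w(\cdot,t)\|_{L^2(\Omega)}\le Ct\,\cE+C(t)Z.
\]
Insert this in \eqref{eq:key}, and fix $t$ so small that the first term is absorbed. Then $\cE\le C(Y+Z)$. Interpolation between $L^2$ and $C^{2N+1}$ on $\overline\Omega\times[t/2,t]$, together with \eqref{eq:smooth}, gives $Z\le\epsilon\cE+C_\epsilon Y+|\tth|$ for every $\epsilon>0$. A small $\epsilon$ completes the proof.
\end{proof}

\subsection{Diffusivities and rate constants}

Let $\cL_\theta$ be the derivation on polynomials in $u$ and its spatial derivatives that commutes with $\partial_x$ and sends $u$ to $D\Delta u+r(u,k)$. It is linear in $\theta$. Put $P_n(\theta)=\cL_\theta^nFu$. If $u^0=g$ is smooth on $\omega$, then $\partial_t^nFu(\cdot,0)=P_n(\theta)[g]$ there.

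\begin{lemma}\label{lem:alg}
Under the hypotheses of Theorem \ref{thm:main}(ii), there are $n_0$ and an open dense set of profiles $g$ such that
\[
|\theta-\theta'|\le C_g\sum_{n\le n_0}\|P_n(\theta)[g]-P_n(\theta')[g]\|_{C(\overline\omega_1)}\qquad\text{for all }\theta,\theta'\in\Theta.
\]
\end{lemma}

\begin{proof}
For $h=(h^d,h^k)\in\R^{N+M}$, define $R_0=0$ and $R_{n+1}=\cL_{\theta'}R_n+\cL_hP_n(\theta)$. Then $R_n$ is linear in $h$, and it equals $P_n(\theta)-P_n(\theta')$ when $h=\theta-\theta'$. We claim that $h=0$ if every $R_n$ is the zero polynomial.

In that case $\cL_hP_n(\theta)=0$ for all $n$. Substitute $u=z+\epsilon e^{i\xi\cdot x}\zeta$, put $\lambda=|\xi|^2$, and keep terms up to first order in $\epsilon$. Then $\cL_\theta$ becomes the vector field $V_\theta=(r(z,k),(-\lambda D+A(z,k))\zeta)$ in the variables $(z,\zeta)$. Write $V_\theta^nF\zeta=K_n(z,\lambda)\zeta$, so that
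\[
K_0=F,\qquad K_{n+1}=K_n(-\lambda D+A)+\partial_zK_n[r].
\]
By induction, column $j$ of $K_n$ has degree at most $n-\ell_j$ in $\lambda$, and its coefficient of $\lambda^{n-\ell_j}$ is column $j$ of $F(-D+A^\flat)^n$.

Consider a polynomial field $W=(\rho(z),H(z,\lambda)\zeta)$ that annihilates every $K_n\zeta$. This means that $K_nH=-\partial_zK_n[\rho]$. With $\Lambda=\operatorname{diag}(\lambda^{\ell_j})$, we get
\[
(\lambda^{-n}K_n\Lambda)(\Lambda^{-1}H\Lambda)=O(1)\qquad\text{as }\lambda\to\infty.
\]
By (H), $\Lambda^{-1}H\Lambda$ is bounded for $z\in\cB$. Since $\cB$ has interior points,
\begin{equation}\label{eq:deg}
\deg_\lambda H_{ij}\le\ell_i-\ell_j.
\end{equation}
The field $V_h$ is of this kind, so the diagonal case of \eqref{eq:deg} gives $h^d=0$. If $W$ is of this kind, so is $[V_\theta,W]$. Its matrix is $\lambda(DH-HD)$ plus terms of degree at most $\max(\deg_\lambda H,0)$. After $q$ brackets starting from $V_h$, the coefficient of $\lambda^q$ in entry $(i,j)$ is therefore $(d_i-d_j)^qA_{ij}(z,h^k)$. For $q>\ell$ it must vanish, by \eqref{eq:deg}. So $A(\cdot,h^k)$ is diagonal, and (P) proves the claim.

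By compactness, there is $n_0$ such that for all $\theta,\theta'\in\Theta$ and $|h|=1$, some $R_n$ with $n\le n_0$ is nonzero. The components of these polynomials lie in one finite-dimensional space, with a basis $p_1,\dots,p_J$. Fix distinct points $x_1,\dots,x_J\in\omega_1$. The determinant of $(p_a[g](x_b))_{a,b}$ is a nonzero polynomial in the jets of $g$ at these points. It is therefore nonzero for an open dense set of $g$. For such $g$, the continuous function $\sum_{n\le n_0}\sum_b|R_n[g](x_b)|$ is positive on $\Theta\times\Theta\times\{|h|=1\}$, so it has a positive minimum.
\end{proof}

\begin{proof} (Theorem \ref{thm:main}(ii))
Since $g$ is smooth, local Schauder estimates bound all derivatives of $u$ and $u'$ on $\overline\omega_2\times[0,T]$. There $w$ solves \eqref{eq:w} with smooth coefficients and zero initial values. Local regularity and Lemma \ref{lem:gauss} give
\[
\|w\|_{C^{n_0+1}(\overline\omega_1\times[0,T])}\le C\big(\|w\|_{L^2(\omega_2\times(0,T))}+|\tth|\big)\le C\cE.
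\]
By Lemma \ref{lem:alg} and Ehrling's lemma, with $\|t^p\,\cdot\,\|_{L^2}$ as the weak norm,
\[
|\tth|\le C\|Fw\|_{C^{n_0}(\overline\omega_1\times[0,T])}\le\epsilon\cE+C_\epsilon Y.
\]
We insert this in part (i) and take $\epsilon$ small.
\end{proof}

\subsection{Optimal rates for noisy data}

Let $g\in C^\infty(\overline\omega;\operatorname{int}\cB)$ and $\cU_g=\{u^0\in\cU:u^0=g\text{ on }\omega\}$. Extend $g$ to a smooth $\bar g:\overline\Omega\to\operatorname{int}\cB$ that is constant near $\partial\Omega$, and assume $R>\|\bar g\|_{C^s}$. To avoid compatibility conditions at the boundary, we measure errors on an open set $\Omega'\Subset\Omega$ that is not contained in $\overline\omega$. Put
\[
a_j=\frac{s}{s+2\ell_j+1},\qquad b_j=\frac{s}{s+2\ell_j+1+\eta/2}.
\]
Given data $\mathbf c$, let $(\hat\theta,\hat u^0)$ minimize
\[
J=\tfrac12\|mFu\|_{L^2(Q)}^2-\langle m^2Fu,\mathbf c\rangle
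\]
over $\Theta\times\cU_g$. For $p=0$ and $\mathbf c\in L^2(Q)$, this is the cost of \cite{YT} up to a constant.

\begin{theorem}\label{thm:rates}
In (i) and (ii), assume \emph{(H)}, and assume either that $\Theta$ is a single point or that Theorem \ref{thm:main}(ii) applies to $g$. The following hold for small $\delta,\sigma>0$, uniformly over the true $(\theta,u^0)\in\Theta\times\cU_g$.
\begin{enumerate}[(i)]
\item If $\|\mathbf c-Fu\|_{L^2(Q)}\le\delta$ and $p=0$, then $|\hat\theta-\theta|\le C\delta$, and $\|\hat u_j^0-u_j^0\|_{L^2(\Omega')}\le C\delta^{a_j}$ for every $j$.
\item Let $\mathbf c=Fu+\sigma\xi$, where $\xi$ is Gaussian white noise on $Q$, and let $p>\eta/4$. The choice $t_*=T$ gives $\mathbb E|\hat\theta-\theta|^2\le C\sigma^2$. The choice $t_*=\sigma^{2b_j/s}$ gives $\mathbb E\|\hat u_j^0-u_j^0\|_{L^2(\Omega')}^2\le C\sigma^{2b_j}$.
\item With or without \emph{(H)}, every estimator of $u_j^0$ has worst-case error at least $c\delta^{a_j}$ in the first model, and worst-case mean square error at least $c\sigma^{2b_j}$ in the second. This remains true if $\theta$ is known and the other initial values are known to equal those of $\bar g$.
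\end{enumerate}
\end{theorem}

For the lower bound, small oscillations of $u_j^0$ cannot simply be treated linearly, because products of oscillations generate low frequencies. We use instead the following lemma, proved in Appendix \ref{app:ent}. Fix $\theta$, a closed ball $G\subset\Omega'\setminus\overline\omega$, and $c_0>0$ so small that
\[
\mathcal F=\{\bar g+\psi e_j:\ \operatorname{supp}\psi\subset G,\ \|\psi\|_{C^s}\le c_0\}\subset\cU_g.
\]

\begin{lemma}\label{lem:ent}
For small $\delta$, the records of the initial values in $\mathcal F$ can be covered by $\exp(C\delta^{-\eta/(s+2\ell_j+1)})$ balls of radius $\delta$ in $L^2(Q)$.
\end{lemma}

\begin{proof} (Theorem \ref{thm:rates})
Let $w=\hat u-u$. By interior Schauder estimates, $w_j(x,\cdot)$ is bounded in $C^{s/2}([0,T])$ for $x\in\Omega'$. Comparison with its Taylor polynomial at $t=0$ gives $|w_j(x,0)|\le C(h^{-1}\|w_j(x,\cdot)\|_{L^2(h^2,2h^2)}+h^s)$. If $m=1$ on $(h^2,2h^2)$, it follows that
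\begin{equation}\label{eq:extra}
\|w_j(\cdot,0)\|_{L^2(\Omega')}\le C\big(h^{-2\ell_j-1}\cE+h^s\big).
\end{equation}

(i) A minimizer exists by compactness, and it satisfies $Y\le2\delta$. Theorem \ref{thm:main} gives $\cE\le C\delta$. Take $h=\delta^{a_j/s}$ in \eqref{eq:extra}.

(ii) For $q\ge0$, let $\tau_q=2^{-q}T$ and $Q_q=\Omega\times(\tau_q/2,\tau_q)$. Let $H_q$ be the Hilbert space with squared norm $\sum_{|\beta|\le2\eta+4}\|t^{|\beta|/2}\partial^\beta v\|_{L^2(Q_q)}^2$. The rescaled Sobolev embedding gives $|v|^2\le C\tau_q^{-(\eta+2)/2}\|v\|_{H_q}^2$ pointwise. An orthonormal basis $(v_n)$ of $H_q$ therefore satisfies $\sum_n\|v_n\|_{L^2}^2\le C\tau_q^{-\eta/2}$. Let $\Xi_q$ be the norm of the random functional $v\mapsto\langle m^2v,\xi\rangle/m(\tau_q)$ on $H_q$, and let $\Xi^2=\sum_q\Xi_q^2$. Since $p>\eta/4$,
\[
\mathbb E\,\Xi^2\le C\sum_qm(\tau_q)^2\tau_q^{-\eta/2}\le Ct_*^{-\eta/2}.
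\]
By the Cauchy--Schwarz inequality and \eqref{eq:smooth}, $|\langle m^2Fw,\xi\rangle|\le C\,\Xi\,\cE$ for the difference of any two solutions. In particular $J$ has a continuous version, and a measurable minimizer exists. Minimality and Theorem \ref{thm:main} give
\[
\cE^2\le CY^2\le2C\sigma\langle m^2Fw,\xi\rangle\le C'\sigma\,\Xi\,\cE.
\]
Hence $\mathbb E\,\cE^2\le C\sigma^2t_*^{-\eta/2}$. The first claim follows with $t_*=T$, and the second from \eqref{eq:extra} with $h^2=t_*$.

(iii) For small $\epsilon$, the usual construction with disjoint bumps \cite[Section 2.6]{Tsy} gives at least $\exp(c\epsilon^{-\eta/s})$ elements of $\mathcal F$ at mutual $L^2(G)$ distance at least $\epsilon$. Take $\epsilon=c_1\delta^{a_j}$ with $c_1$ small. Then there are more elements than balls in Lemma \ref{lem:ent}. The center of some ball is admissible data for two of them, so every estimator errs by $\epsilon/2$ on one.

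For white noise, put $h=\sigma^{b_j/s}$, $\delta=h^{s+2\ell_j+1}$ and $\epsilon=c_1h^s$, and choose one of the separated elements uniformly at random. As in \cite{YB}, compare the law of the data with the uniform mixture of the Gaussian laws centered at the centers of the balls. This bounds the mutual information by $C\delta^{-\eta/(s+2\ell_j+1)}+\delta^2/(2\sigma^2)\le C'h^{-\eta}$. The logarithm of the number of elements is at least $cc_1^{-\eta/s}h^{-\eta}$. For small $c_1$, Fano's inequality shows that every estimator errs by $\epsilon/2$ with probability at least $1/2$.
\end{proof}

\section{Example: the signaling network of f-actin}

We take the model of \cite[Appendix B]{YT}, with its numbering, and hold the Ephrin-A1 level at a known positive constant. Its reactions are of types (A)--(C) once $u_{33}$ is placed before $u_{30}$. Condition (P) holds, because reactions with the same reactants each have a product of their own. Only f-actin, $u_{33}$, is recorded. The reaction functions give the following depths, and the following white noise exponents in the plane.
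\begin{center}
\begin{tabular}{c|l|c}
depth & species & $b_j$ for $\eta=2$\\ \hline
1 & 15, 18, 20, 30 & $s/(s+4)$\\
2 & 13, 17, 26, 29 & $s/(s+6)$\\
3 & 5, 7, 14, 19, 25, 28 & $s/(s+8)$\\
4 & 3, 8, 9, 11, 12, 16, 21, 22, 24, 27, 32 & $s/(s+10)$\\
5 & 1, 2, 4, 6, 10, 23, 31 & $s/(s+12)$
\end{tabular}
\end{center}

We verify (H) on an arbitrary box $\cB$ when the backward reactions are slow. Let the forward rate constants, and the backward ones divided by $\epsilon$, range over fixed compact subsets of $(0,\infty)$. Let $d$ range over a compact set on which the diffusivities are distinct and
\begin{equation}\label{eq:order}
d_5<d_{23}<\min(d_7,d_9,d_{11},d_{13},d_{15},d_{17},d_{18}).
\end{equation}
This says that the cytosolic complex $23$ diffuses faster than membrane-bound active Rac1 and more slowly than seven single cytosolic proteins.

Every nonzero entry of $A^\flat$ has a strict sign. Call an arrow backward if its entry contains only backward rate constants. A path with $n$ backward arrows contributes a term of exact order $\epsilon^n$ to \eqref{eq:paths}. Eight species have several shortest paths, with these values of $n$:
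\begin{center}
\begin{tabular}{c|cccccccc}
species & 14 & 16 & 19 & 12 & 6 & 31 & 4 & 23\\ \hline
$n$ & 0, 1 & 0, 1 & 1, 2 & 1, 2 & 1, 2 & 2, 3 & 2, 3, 3, 4 & 2, 2
\end{tabular}
\end{center}
One path dominates in every case except that of species $23$. Its two paths are
\[
23\to9\to7\to17\to18\to33\qquad\text{and}\qquad23\to11\to5\to13\to15\to33.
\]
Their numerators in \eqref{eq:paths} have opposite signs. By \eqref{eq:order}, so do their denominators, and the two terms add. Hence (H) holds for all sufficiently small $\epsilon$. We do not claim that it holds on the whole parameter range of \cite{YT}.

Theorems \ref{thm:main} and \ref{thm:rates} now apply. Given a generic known profile on one small ball, the f-actin record determines all diffusivities and rate constants with an error proportional to the noise. The hidden fields behave very differently from one another. For $s=3/2$, the optimal error is of order $\sigma^{3/11}$ for cofilin ($u_{18}$) and of order $\sigma^{1/9}$ for the receptor EphA2 ($u_1$). Halving these rates takes about $13$ times less noise for cofilin and $512$ times less noise for EphA2.

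\section{Conclusion}

Under the rank condition (H), and with the initial values known on one small ball, we have identified the distance that the least squares cost measures in a nonlinear protein network. A species at depth $\ell$ is seen with a loss of exactly $2\ell+1$ derivatives, and no estimator does better. Under the additional hypotheses of Theorem \ref{thm:main}(ii), the rates for the diffusivities and rate constants do not depend on the depth at all. As long as (H) holds, the choice of proteins to label that gives the best worst-case exponent is the one that minimizes the largest depth.

The upper bounds concern global minimizers, and records that cover the whole domain from time zero. We have not addressed the computation of a global minimizer, or the exact rates where the sums \eqref{eq:paths} vanish.

\appendix
\section{Proof of Proposition \ref{prop:nec}}\label{app:nec}

Let $G=-D+A^\flat(z,k)$, and choose $\zeta\ne0$ with $Fe^{\tau G}\zeta=0$ for all $\tau$. Let $\psi\in C_c^\infty(\Omega\setminus\overline\omega)$ be nonzero and orthogonal to the first $n$ Neumann eigenfunctions. Put $v_j^0=\zeta_j(-\Delta)^{\ell_j}\psi$. If Theorem \ref{thm:main}(i) held, we could apply it to $z$ and $z+\epsilon v^0$ and let $\epsilon\to0$. This would give $\|v\|_X\le C\|Fv\|_{L^2(Q)}$, with $C$ independent of $n$, for the solution $v$ of the linearized equation.

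The coefficients of that equation do not depend on $x$, so the eigenfunctions decouple. If $\psi_\lambda$ is the coefficient of $\psi$ on an eigenfunction with eigenvalue $\lambda$, then the coefficient of $v_j$ is $\psi_\lambda\lambda^{\ell_j}y_j(\lambda t)$, where
\[
y'=\big(-D+A^\flat(u(\tau/\lambda),k)+O(1/\lambda)\big)y\quad\text{for }0<\tau<\lambda T,\qquad y(0)=\zeta.
\]
The matrix $A^\flat$ is bounded and strictly triangular. Hence $|y(\tau)|\le Ce^{-c\tau}$ for large $\lambda$, and $y\to e^{\tau G}\zeta$ locally uniformly as $\lambda\to\infty$. This eigenfunction therefore contributes at least $c\psi_\lambda^2/\lambda$ to $\|v\|_X^2$, and only $o(1)\psi_\lambda^2/\lambda$ to $\|Fv\|_{L^2}^2$. Letting $n\to\infty$ gives a contradiction. \qed

\section{Proof of Lemma \ref{lem:ent}}\label{app:ent}

All bounds below are uniform over $\mathcal F$. The initial values are constant near $\partial\Omega$, so local Schauder estimates bound all derivatives of $u$ near $\partial\Omega\times[0,T]$. Only interior estimates are needed.

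For noninteger $a>0$, let $S^a$ consist of the functions $v\in C^{a,a/2}(\overline Q)$ with $|\partial^\beta v|\le C_\beta t^{(a-|\beta|)/2}$ whenever $|\beta|>a$. By the Leibniz rule, $S^a$ is an algebra. We claim that
\begin{equation}\label{eq:gain}
u_i^0\in C^a\ \text{ and }\ r_i(u,k)\in S^{a-2}\quad\Longrightarrow\quad u_i\in S^a .
\end{equation}
For $a<2$, the second hypothesis is replaced by $|\partial^\beta r_i(u,k)|\le C_\beta t^{-|\beta|/2}$, which holds by Lemma \ref{lem:reg}. The H\"older bound in \eqref{eq:gain} is the Schauder estimate. For the other bounds, subtract from $u_i$ its Taylor polynomial at $(x,t)$ of parabolic degree less than $a$. On $P(x,t)$, the difference is $O(t^{a/2})$. It solves a heat equation whose source has derivatives of size $O(t^{(a-2-|\beta|)/2})$. Rescaled interior estimates then give \eqref{eq:gain}.

Raising $a$ by two at a time, we obtain $u_i\in S^s$ for all $i$. Let $\operatorname{dist}(j,i)$ be the directed distance from $j$ to $i$. If $\operatorname{dist}(j,i)\ge q\ge1$, then $u_i^0$ is smooth, and $r_i$ involves only species at distance at least $q-1$ from $j$. By induction on $q$, \eqref{eq:gain} gives $u_i\in S^{s+2q}$. Therefore $Fu\in S^a$ with $a=s+2\ell_j$.

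Extend $Fu$ smoothly across $\partial\Omega$. Let $h$ be small, and fix an integer $n>4(a+1)$. We approximate $Fu$ by piecewise polynomials of parabolic degree less than $n$, on cells of side $\rho$ and duration $\rho^2$.
\begin{itemize}
\item For $t\le h^2$, take $\rho=h$. There are $O(h^{-\eta})$ cells, and the $L^2$ error is $O(h^{a+1})$.
\item For $4^qh^2\le t\le4^{q+1}h^2$ with $q\ge0$, take $\rho=2^{3q/4}h$. There are $O(h^{-\eta}2^{q(2-3\eta)/4})$ cells. The pointwise error is $O(\rho^nt^{(a-n)/2})$, so the $L^2$ error is $O(h^{a+1}2^{q(a+1-n/4)})$.
\end{itemize}
Both series in $q$ converge. The records therefore lie within $Ch^{a+1}$ of one linear space of dimension $Ch^{-\eta}$. Carl's inequality \cite{Carl} states that a bounded set whose $n$-th Kolmogorov widths are $O(n^{-\mu})$ can be covered by $\exp(C\delta^{-1/\mu})$ balls of radius $\delta$. We apply it with $\mu=(a+1)/\eta$. \qed

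\begin{thebibliography}{99}\small
\bibitem{AB} F. Alabau-Boussouira, A hierarchic multi-level energy method for the control of bidiagonal and mixed $n$-coupled cascade systems of PDE's by a reduced number of controls, \emph{Adv. Differential Equations} 18 (2013).
\bibitem{ABDG} F. Ammar-Khodja, A. Benabdallah, C. Dupaix and M. Gonz\'alez-Burgos, A Kalman rank condition for the localized distributed controllability of a class of linear parabolic systems, \emph{J. Evol. Equ.} 9 (2009).
\bibitem{BCGY} A. Benabdallah, M. Cristofol, P. Gaitan and M. Yamamoto, Inverse problem for a parabolic system with two components by measurements of one component, arXiv:0809.1542.
\bibitem{BTFB} A. P. Browning, M. Tasc\u a, C. Falc\'o and R. E. Baker, Structural identifiability analysis of linear reaction-advection-diffusion processes in mathematical biology, arXiv:2309.15326.
\bibitem{Byrne} H. Byrne, H. Harrington, A. Ovchinnikov, G. Pogudin, H. Rahkooy and P. Soto, Algebraic identifiability of partial differential equation models, arXiv:2402.04241.
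\bibitem{Carl} B. Carl, Entropy numbers, $s$-numbers, and eigenvalue problems, \emph{J. Funct. Anal.} 41 (1981).
\bibitem{CR} B. Chen and K. Ren, Recovering the initial condition and physical coefficients in a nonlinear PDE model of cell invasion, arXiv:2606.11554.
\bibitem{Dav} E. B. Davies, Heat kernel bounds, conservation of probability and the Feller property, \emph{J. Anal. Math.} 58 (1992).
\bibitem{DN} A. Douglis and L. Nirenberg, Interior estimates for elliptic systems of partial differential equations, \emph{Comm. Pure Appl. Math.} 8 (1955).
\bibitem{FI} A. V. Fursikov and O. Yu. Imanuvilov, \emph{Controllability of Evolution Equations}, Seoul National University, 1996.
\bibitem{Ish} H. Ishizaka, Information limits for stable reduction of coupled diffusion systems, arXiv:2611.02977.
\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Ural'tseva, \emph{Linear and Quasi-linear Equations of Parabolic Type}, Amer. Math. Soc., 1968.
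\bibitem{LL} J. Le Rousseau and G. Lebeau, On Carleman estimates for elliptic and parabolic operators, \emph{ESAIM Control Optim. Calc. Var.} 18 (2012).
\bibitem{LLLZ} Y.-H. Lin, H. Liu, X. Liu and S. Zhang, Simultaneous recoveries for semilinear parabolic systems, arXiv:2111.05242.
\bibitem{LSB} Y.-Y. Liu, J.-J. Slotine and A.-L. Barab\'asi, Observability of complex systems, \emph{Proc. Natl. Acad. Sci. USA} 110 (2013).
\bibitem{Lun} A. Lunardi, \emph{Analytic Semigroups and Optimal Regularity in Parabolic Problems}, Birkh\"auser, 1995.
\bibitem{Man} N. Mandache, Exponential instability in an inverse problem for the Schr\"odinger equation, \emph{Inverse Problems} 17 (2001).
\bibitem{Nickl} R. Nickl, Bernstein--von Mises theorems for time evolution equations, arXiv:2407.14781.
\bibitem{Pie} M. Pierre, Global existence in reaction-diffusion systems with control of mass: a survey, \emph{Milan J. Math.} 78 (2010).
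\bibitem{Pro} M. H. Protter, Unique continuation for elliptic equations, \emph{Trans. Amer. Math. Soc.} 95 (1960).
\bibitem{Tsy} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation}, Springer, 2009.
\bibitem{YT} I. Yang and C. J. Tomlin, Identification of parameters and initial values for reaction-diffusion systems in protein networks (extended version), arXiv:1308.1930.
\bibitem{YB} Y. Yang and A. Barron, Information-theoretic determination of minimax rates of convergence, \emph{Ann. Statist.} 27 (1999).
\end{thebibliography}

\end{document}
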